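\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{The Suboptimality Gap of Group Relative Policy Optimization:\\
A Chi-Square Mixture up to an Error of Nearly $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group relative policy optimization (GRPO) is a standard method for training language models to reason. Zhou et al.\ (2026) showed that its rescaled suboptimality gap converges to a weighted sum of $\chi^2$ variables when the maximizers form a convex set, the Hessian is constant on that set, and a concavity condition holds. We remove these conditions and quantify the convergence. Under the Polyak--{\L}ojasiewicz inequality, the iterates converge to a random maximizer, the whole parameter vector is asymptotically mixed normal, and the gap converges to a mixture of weighted $\chi^2$ laws. For smooth policies, we prove a dimension-free finite-sample version for constant and decaying learning rates. Its error is of the order of the learning rate, the square of the usual Berry--Esseen order. With learning rates $\beta/n$ and large $\beta$, the error is $O(n^{-1})$ for smooth test functions, and $O(n^{-1+\varepsilon})$ in Kolmogorov distance if the gradient noise has sufficiently large rank. An example shows that our exponent is optimal for every admissible $\beta$.
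\end{abstract}

\section{Introduction}
Reinforcement learning with verifiable rewards is now a routine stage in the training of large language models. Its most popular algorithm, GRPO \citep{shao}, draws several outputs for each prompt and compares each reward with the group average. Training is expensive and is rarely repeated. It is therefore useful to know how the quality of the final policy varies from run to run.

\citet{zhou} gave a statistical theory of this variation. They identified the GRPO gradient as a U-statistic and proved, in their Theorem 8, that $n$ times the suboptimality gap after $n$ iterations converges to a weighted sum of $\chi^2$ variables. Their theorem allows many maximizers. However, in addition to smoothness and the Polyak--{\L}ojasiewicz (PL) inequality, it requires a convex set of maximizers, the same Hessian at all of them, convergence of the gradient covariance, and weak strong concavity. It treats one learning rate schedule and gives no error bound. This leaves three questions.
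\begin{enumerate}[leftmargin=*]
\item[Q1.] \textit{What is the limit law when the maximizers form a curved set with varying curvature?}
\item[Q2.] \textit{How accurate is the approximation after $n$ iterations, possibly far fewer than the number of parameters?}
\item[Q3.] \textit{Does it hold for other schedules, such as a constant learning rate?}
\end{enumerate}
We answer them as follows. Here $\mu$ is the PL constant.
\begin{enumerate}[leftmargin=*]
\item For Q1, we drop all four additional conditions and obtain the limit law of both the gap and the full parameter vector (Theorem \ref{thm:limit}). The weights are evaluated at the random limit of the iterates.
\item For Q2 and Q3, we prove a dimension-free finite-sample approximation for a wide class of learning rates $\eta_n$ (Theorem \ref{thm:finite}). For the standard schedules, apart from a transient, its error is $O(\eta_n)$ for smooth test functions and, under a rank condition, $O(\eta_n^{1-\varepsilon})$ in Kolmogorov distance.
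\item For $\eta_n=\beta/n$, we show that the optimal exponent of the convergence rate is $\min\{1,2\beta\mu-1\}$ (Corollary \ref{cor:rate} and Proposition \ref{prop:lower}). We also extend the oracle property of GRPO to this setting, uniformly in $n$ (Corollary \ref{cor:oracle}).
\end{enumerate}

\section{Related works}
\subsection{Theory of GRPO}
The closest work is \citet{zhou}, whose model and algorithm we adopt. \citet{gonga} bound the suboptimality gap for a kernel-based baseline. \citet{gongb} compute the mean squared error of the GRPO gradient exactly and use it to select the group size. These two results concern the size of the errors, whereas ours concern their distribution.

\subsection{Stochastic approximation}
Central limit theorems near an isolated optimum are classical \citep{fabian,zhang16}, and the threshold $1/(2\beta)$ for the curvature already appears there. Recent work bounds the Wasserstein error of the Gaussian approximation near such an optimum \citep{haque,kong,wang,zhangxie}. For the iterate itself, skewness of the noise generally limits the accuracy to order $\sqrt{\eta_n}$.

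For a manifold of optima, \citet{dereich} prove stable limit theorems for the normal component and the objective value of the \emph{averaged} iterate. They assume $n\eta_n\to\infty$ and H\"older regularity of the Hessian and of the charts, and they give no rate. The form of our limit, a Gaussian quadratic form evaluated at a random optimum, is already present in their work. Fluctuations around a random limit also occur in linear models of reinforcement \citep{aletti}. The local geometry of PL functions is described by \citet{karimi} and \citet{rebjock}, and \citet{kassing} use it to obtain sharp convergence rates when the noise vanishes at the optima. We know of no earlier bound on the distributional error of the gap when the optima are not isolated.

\subsection{Quadratic forms and U-statistics}
For independent summands, it has long been known that $\chi^2$ approximations can be more accurate than normal ones, because odd terms cancel \citep{esseen}. The rate $1/n$ holds for smooth test functions \citep[e.g.,][]{gaunt}, and in Kolmogorov distance for quadratic forms of rank at least nine \citep{bentkus}. We borrow this cancellation, Lindeberg's replacement method, and the symmetrization inequality of \citet{gotze}. Our task is to apply them to a nonlinear recursion with flat directions, in which the law of the discrete samples depends on the current iterate.

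\section{Preliminaries}
\subsection{Problem setup}
A prompt $X$ is drawn from a fixed distribution. A policy generates a token sequence $Y\sim\pi_\theta(\cdot|X)$, which receives a reward $Z$ whose law given $(X,Y)$ does not depend on $\theta$. The parameter ranges over an open set $\Theta\subseteq\R^d$. We write
\[
J(\theta)=\E^{\pi_\theta}(Z),\qquad g=\nabla J,\qquad A=-\nabla^2J,\qquad \Delta(\theta)=\sup_\Theta J-J(\theta),
\]
and $\Theta^*=\{\theta\in\Theta:\Delta(\theta)=0\}$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_s$ is the $L^s$ norm. Matrices and multilinear forms carry the operator norm $\|\cdot\|$ unless we say otherwise.

Let $N_S$ denote a centered Gaussian vector with covariance $S$. If $W\succeq0$ has eigenvalues $w_1\ge\dots\ge w_d$, let
\[
\cQ(W)=\sum_{j=1}^d w_j\chi^2_{1,j},
\]
where the $\chi^2_1$ variables are independent of each other and of the training run.

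\subsection{The meta-algorithm}
Iteration $k$ draws $B$ prompts $X^i$ and, for each of them, $G$ output-reward pairs $(Y^{ij},Z^{ij})$ from $\pi_{\theta_{k-1}}$. Call this batch $\omega_k$. The update is
\[
\theta_k=\theta_{k-1}+\eta_k\widehat g(\theta_{k-1},\omega_k),\qquad
\widehat g(\theta,\omega)=\frac1{BG}\sum_{i,j}\nabla\log\pi_\theta(Y^{ij}|X^i)\,(Z^{ij}-C^{ij}).
\]
The baseline is either the \textbf{GRPO} baseline $C^{ij}=(G-1)^{-1}\sum_{j'\ne j}Z^{ij'}$ or a function $b_\theta(X^i)$. The choices $b_\theta=0$ and $b_\theta(X)=\E^{\pi_\theta}(Z|X)$ give the \textbf{vanilla} and \textbf{oracle} algorithms. In all cases $\widehat g$ is unbiased. We denote its covariance matrix by $\Gamma(\theta)$, and put $\xi_k=\widehat g(\theta_{k-1},\omega_k)-g(\theta_{k-1})$ and $\Delta_n=\Delta(\theta_n)$.

\section{Main results}
Section \ref{sec:asym} identifies the limit law. Section \ref{sec:finite} bounds the approximation error and draws the consequences. All proofs are in the appendix.

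\subsection{Asymptotic distribution}\label{sec:asym}
\begin{assumption}[Boundedness]\label{a:bdd}
The reward, the score $\nabla\log\pi_\theta$ and the baseline $b_\theta$ are uniformly bounded. The last two are continuous in $\theta$.
\end{assumption}
\begin{assumption}[Smoothness and PL]\label{a:pl}
The gradient $g$ is differentiable, and there are $0<\mu\le L$ such that $\|A\|\le L$ and $|g|^2\ge2\mu\Delta$ on $\Theta$.
\end{assumption}
\begin{assumption}[Confinement]\label{a:conf}
For some $\rho>0$, all iterates lie almost surely in the closed set $\Theta_0$ of points whose open $\rho$-ball is contained in $\Theta$.
\end{assumption}
Assumption \ref{a:conf} spells out a convention of \citet{zhou}. They run the unprojected update on a compact set, and apply their assumptions at all iterates and at all points near a maximizer. If those assumptions hold on a neighborhood of that compact set, Assumption \ref{a:conf} follows. We need neither compactness nor continuity of the Hessian.

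At $\theta\in\Theta^*$, let $P$ be the orthogonal projection onto the range of $A=A(\theta)$, and let $P^\perp=I-P$ and $\Gamma=\Gamma(\theta)$. If all nonzero eigenvalues of $A$ exceed $1/(2\beta)$, define
\[
\Sigma(\theta)=\beta^2\int_0^1t^{\beta A-I}P\Gamma P\,t^{\beta A-I}dt+\beta^2P^\perp\Gamma P^\perp,
\qquad W(\theta)=\tfrac12A^{1/2}\Sigma(\theta)A^{1/2}.
\]
We say that $U_n\to U$ \emph{stably on} an event $\mathcal E$ if $\E[1_Ff(U_n)]\to\E[1_Ff(U)]$ for all bounded continuous $f$ and all events $F\subseteq\mathcal E$ determined by the run.

\begin{theorem}[Convergence and asymptotic distribution]\label{thm:limit}
Let Assumptions \ref{a:bdd}--\ref{a:conf} hold, and let $\eta_k=\beta/k$ with any $\beta>0$. Then $\theta_n$ converges almost surely to a random point $\theta_\infty\in\Theta^*$. Let $\mathcal E$ be the event that all nonzero eigenvalues of $A(\theta_\infty)$ exceed $1/(2\beta)$. Stably on $\mathcal E$,
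\[
\sqrt n(\theta_n-\theta_\infty)\to N_{\Sigma(\theta_\infty)},\qquad n\Delta_n\to\cQ(W(\theta_\infty)).
\]
If $\beta>1/(2\mu)$, then $\PP(\mathcal E)=1$ and all moments of $n\Delta_n$ converge.
\end{theorem}
We make two remarks. First, Assumptions 7--9 of \citet{zhou} are no longer needed, and the parameter has a limit law even though it is not identifiable. The first term of $\Sigma$ comes from the noise before time $n$. The second comes from the noise after time $n$, which moves the iterate along $\Theta^*$. Second, those authors also allow the baseline to vary arbitrarily with the iteration. For bounded baselines of this kind our proof is unchanged, with $\Gamma(\theta_\infty)$ replaced by the limiting covariance that their Assumption 8 postulates.

\subsection{Finite-sample distribution}\label{sec:finite}
To obtain error bounds we ask for more smoothness, and we allow many more schedules. Put $\tau_n=\eta_1+\dots+\eta_n$.
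\begin{assumption}[Smooth policy]\label{a:smooth}
For each $j\ge1$, the $j$th derivatives in $\theta$ of $\log\pi_\theta(y|x)$ and $b_\theta(x)$ exist and are bounded uniformly in $(x,y,\theta)$.
\end{assumption}
\begin{assumption}[Learning rate]\label{a:lr}
The sequence $\eta_k>0$ is non-increasing. For some $M\ge1$ and $\nu\in(0,\mu)$, we have $\eta_1\le M$, $\eta_k\le1/L$ for $k\ge M$, and $\eta_k\le M\eta_ne^{2\nu(\tau_n-\tau_k)}$ for all $k\le n$.
\end{assumption}
\begin{assumption}[Rank $r$]\label{a:rank}
For some $\gamma>0$ and all $\theta\in\Theta^*$, the matrix $A(\theta)^{1/2}\Gamma(\theta)A(\theta)^{1/2}$ has at least $r$ eigenvalues in $[\gamma,\infty)$.
\end{assumption}
Assumption \ref{a:smooth} holds for the three named algorithms if the policy is a softmax of logits that are smooth on $\R^d$, there are finitely many prompts and outputs, and $\Theta$ is bounded. Assumption \ref{a:rank} is used only for the Kolmogorov distance. We impose no density or Cram\'er condition on the noise.

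For a general schedule the iterates need not converge, so we evaluate the weights at the current iterate. Let $A_+$ be $A(\theta)$ with its eigenvalues below $\mu/2$ replaced by zero. Define
\begin{align*}
W_n(\theta)&=\frac1{2\eta_n}\sum_{k=1}^n\eta_k^2\,\Psi_{k,n}\Gamma(\theta)\Psi_{k,n},\qquad
\Psi_{k,n}=A_+^{1/2}\prod_{j=k+1}^n(I-\eta_jA_+),\\
\delta_n&=\frac1{\eta_n}\max\Big\{e^{-2\nu\tau_n},\ \max_{1\le k\le n}\eta_k^2e^{-2\nu(\tau_n-\tau_k)}\Big\}.
\end{align*}
Below, constants may depend on $\mu,\nu,L,\rho,M$ and on the bounds in Assumptions \ref{a:bdd} and \ref{a:smooth}. Any other dependence is stated. In particular, they do not otherwise depend on $d$, $n$, $\theta_0$ or the schedule.

\begin{theorem}[Finite-sample distribution]\label{thm:finite}
Let Assumptions \ref{a:bdd}--\ref{a:lr} hold, and let $n$ satisfy $e^{-2\nu\tau_n}\le\eta_n$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
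\item There is a universal integer $m$ such that, for every smooth $\varphi$ on $[0,\infty)$ with $|\varphi^{(j)}(x)|\le(1+x)^q$ for $0\le j\le m$,
\[
\big|\E\varphi(\Delta_n/\eta_n)-\E\varphi\big(\cQ(W_n(\theta_n))\big)\big|\le C_q\,\delta_n .
\]
The constant does not depend on $B$ or $G$.
\item For each $\varepsilon\in(0,1)$ there is an integer $r(\varepsilon)=O(\varepsilon^{-3})$, depending only on $\varepsilon$, such that Assumption \ref{a:rank} with $r=r(\varepsilon)$ implies
\[
\sup_x\big|\PP(\Delta_n/\eta_n\le x)-\PP\big(\cQ(W_n(\theta_n))\le x\big)\big|\le C_{\varepsilon,\gamma,B,G}\,\delta_n\eta_n^{-\varepsilon}.
\]
\end{enumerate}
\end{theorem}
The standard schedules satisfy Assumption \ref{a:lr}. For a constant rate $\eta\le\min\{1,1/L\}$, we have $\delta_n=\eta$ as soon as $n\ge\log(1/\eta)/(\nu\eta)$. For $\eta_k=\beta k^{-a}$ with $0<a<1$, we have $\delta_n=O(\eta_n)$. For $\eta_k=\beta/k$ with $2\beta\nu>1$, we have $\delta_n=O(n^{-1}+n^{1-2\beta\nu})$. In the last case we can also compare directly with the limit law.

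\begin{coro}[Rate of convergence]\label{cor:rate}
Let Assumptions \ref{a:bdd}--\ref{a:smooth} hold, let $\eta_k=\beta/k$ with $\beta>1/(2\mu)$, and let $\varphi$ be as in Theorem \ref{thm:finite}(a). For every $a\in(0,1]$ with $a<2\beta\mu-1$ and all $n$,
\[
\big|\E\varphi(n\Delta_n)-\E\varphi\big(\cQ(W(\theta_\infty))\big)\big|\le C_{q,a,\beta}\,n^{-a}.
\]
Put $a^*=\min\{1,2\beta\mu-1\}$. If Assumption \ref{a:rank} holds with $r=r(\varepsilon/2)$, then
\[
\sup_x\big|\PP(n\Delta_n\le x)-\PP\big(\cQ(W(\theta_\infty))\le x\big)\big|\le C_{\varepsilon,\beta,\gamma,B,G}\,n^{-a^*+\varepsilon}.
\]
\end{coro}
GRPO and the oracle algorithm may converge to different maximizers with different weights. Comparing their weights at a common point is therefore not enough for the oracle property. It holds nonetheless, because the first bound above is uniform in $G$.

\begin{coro}[Oracle property]\label{cor:oracle}
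Fix $B$, $\theta_0$ and $\eta_k=\beta/k$ with $\beta>1/(2\mu)$. Let Assumptions \ref{a:bdd}--\ref{a:smooth} hold for GRPO and the oracle algorithm, with the same $\rho$ for all $G\ge2$. At every $\theta\in\Theta^*$, the eigenvalues of $W(\theta)$ satisfy $\sum_j|w_j^{\rm GRPO}-w_j^{\rm oracle}|\le C_\beta/(BG^2)$. Moreover, for $\varphi$ as above,
\[
\lim_{G\to\infty}\ \sup_n\big|\E\varphi(n\Delta_n^{\rm GRPO})-\E\varphi(n\Delta_n^{\rm oracle})\big|=0 .
\]
\end{coro}

\section{An example with a matching lower bound}\label{sec:ex}
Fix $r\ge1$ and $0<\epsilon_0<s_*<1/10$. For $\theta=(\theta^1,\dots,\theta^r)\in(\R^2)^r$ put $s_j=|\theta^j|-1$, and let $\Theta=\{\max_j|s_j|<1/5\}$. The prompt $X=(j,e)$ is uniform on $\{1,\dots,r\}\times\{-\epsilon_0,\epsilon_0\}$. The output is binary, the reward is $Z=Y$, and
\[
\pi_\theta(1\,|\,j,e)=\tfrac12-(s_j-e)^2 .
\]
Then $\Delta=r^{-1}\sum_js_j^2$ and $\mu=2/r$. The maximizers form a torus, so Theorem 8 of \citet{zhou} does not apply. We run GRPO with $B=1$, $G=2$ and $\eta_k=\beta/k$, starting from $s_1=\dots=s_r=s_*$.

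\begin{prop}[Optimality of the exponent]\label{prop:lower}
For every $r\ge1$ and $\beta>1/(2\mu)$, we can choose $s_*$ and $\epsilon_0$ so that Assumptions \ref{a:bdd}--\ref{a:rank} hold and, for some $c>0$ and all $n$,
\[
\E(n\Delta_n)-\E\cQ(W(\theta_\infty))\ge c\,n^{-a^*}.
\]
For each $\varepsilon>0$, the Kolmogorov distance in Corollary \ref{cor:rate} is at least $n^{-a^*-\varepsilon}$ for all large $n$.
\end{prop}

\section{Conclusion}
The $\chi^2$ description of the GRPO suboptimality gap needs no geometric condition beyond smoothness and the PL inequality (Theorem \ref{thm:limit}). For smooth policies it holds in finite samples, for constant and decaying learning rates, with dimension-free error (Theorem \ref{thm:finite}). Under the $1/n$ schedule, its rate has the optimal exponent (Corollary \ref{cor:rate} and Proposition \ref{prop:lower}). Some limitations remain. Our Kolmogorov bound loses a factor $\eta_n^{-\varepsilon}$, and the rank $r(\varepsilon)$ is large and has not been optimized. Like the theorem that we improve, our results concern plain gradient ascent without reward normalization, with iterates that stay in a region where the PL inequality holds.

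\appendix
\section{Proofs}
The constants $c,C>0$ may change from line to line. By Assumption \ref{a:bdd}, $\Delta$, $g$ and $\widehat g$ are bounded. The auxiliary lemmas are proved in Section \ref{sec:aux}.

\subsection{Asymptotic distribution}
\begin{proof}[Proof of Theorem \ref{thm:limit}]
We linearize at $\theta_\infty$. The Hessian there depends on future samples, so we control the noise uniformly over its possible eigenvalues.

\step{Step (i): Convergence.} By Lemmas \ref{lem:geo}(a) and \ref{lem:mom}, $\|g(\theta_k)\|_2\le Ck^{-a}$ for some $a\in(0,1/2]$. Hence $\sum\eta_kg(\theta_{k-1})$ converges absolutely almost surely. The martingale $\sum\eta_k\xi_k$ is bounded in $L^2$. So $\theta_n\to\theta_\infty\in\Theta_0$ almost surely, and $e_n=\theta_n-\theta_\infty$ satisfies $\|e_n\|_2\le Cn^{-a}$. Since $\E\Delta_n\to0$, we have $\theta_\infty\in\Theta^*$. Write $A=A(\theta_\infty)$. Differentiability gives
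\[
g(\theta_k)=-Ae_k+R_k,\qquad |R_k|=\epsilon_k|e_k|,\qquad\epsilon_k\to0\ \text{ almost surely}.
\]

\step{Step (ii): The noise.} Fix $\lambda_0>1/(2\beta)$, enlarge $L$ so that $L>\lambda_0$, and fix an integer $N\ge2\beta L$. For $n\ge N$ and $\lambda\in[\lambda_0,L]$, put
\[
T_n(\lambda)=\sqrt n\sum_{k=N+1}^n\eta_k\prod_{j=k+1}^n(1-\eta_j\lambda)\,\xi_k,\qquad T_n(0)=-\sqrt n\sum_{k>n}\eta_k\xi_k .
\]
The product is at most $(2k/n)^{\beta\lambda_0}$, and its derivative in $\lambda$ is $O((k/n)^{\beta\lambda_0}\log(n/k))$. Orthogonality of the $\xi_k$ gives $\sup_n\E\int_{\lambda_0}^L(|T_n|^2+|T_n'|^2)\,d\lambda<\infty$. By the Cauchy--Schwarz inequality, with suprema over $[\lambda_0,L]$,
\begin{equation}\label{eq:equi}
\|T_n(0)\|_2+\big\|\sup_\lambda|T_n(\lambda)|\big\|_2\le C,\qquad
\big\|\sup_{|\lambda-\lambda'|\le h}|T_n(\lambda)-T_n(\lambda')|\big\|_2\le C\sqrt h .
\end{equation}

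We use the following case of the martingale central limit theorem \citep[Theorem 3.2 and Corollary 3.1]{hall}. Suppose that the rows of a martingale difference array share one filtration, the entries are bounded by deterministic numbers tending to zero, and the sums of conditional variances converge in probability to a finite $V$. Then the row sums converge stably to $\sqrt V$ times an independent standard normal variable.

The map $\Gamma$ is continuous by Assumption \ref{a:bdd} and dominated convergence, so $\Gamma(\theta_k)\to\Gamma(\theta_\infty)$. Truncate $T_n(0)$ at $k=n^2$, which costs $o(1)$ in $L^2$, and apply the theorem to linear combinations. The finite-dimensional laws of $T_n$ then converge stably to those of a conditionally centered Gaussian process $T$. The conditional covariances are limits of Riemann sums. For $\lambda,\lambda'\ge\lambda_0$ they are
\[
\operatorname{Cov}(T(\lambda),T(\lambda'))=\frac{\beta^2\Gamma(\theta_\infty)}{\beta(\lambda+\lambda')-1},\qquad
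\operatorname{Cov}(T(0))=\beta^2\Gamma(\theta_\infty),\qquad\operatorname{Cov}(T(0),T(\lambda))=0 .
\]
Let $P_\lambda$ be the spectral projections of $A$, and let $\mathcal E_0$ be the event that its nonzero eigenvalues are at least $\lambda_0$. Round these eigenvalues to a deterministic grid of mesh $h$, apply stable convergence, and let $h\to0$ using \eqref{eq:equi}. This shows that
\begin{equation}\label{eq:noise}
\sum_\lambda P_\lambda T_n(\lambda)\to N_{\Sigma(\theta_\infty)}\quad\text{stably on }\mathcal E_0 .
\end{equation}

\step{Step (iii): The remainder.} We have $e_k=(I-\eta_kA)e_{k-1}+\eta_k(\xi_k+R_{k-1})$. Solve this forward from time $N$ on the range of $A$, and backward from $e_\infty=0$ on its kernel. On $\mathcal E_0$ we obtain
\begin{equation}\label{eq:rem}
\Big|e_n-n^{-1/2}\sum_\lambda P_\lambda T_n(\lambda)\Big|\le(2N/n)^{\beta\lambda_0}|e_N|+(\mathcal K|R|)_n,
\end{equation}
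where $(\mathcal Kx)_n=\beta4^{\beta\lambda_0}\sum_{k\ge N}k^{-1}\min\{1,(k/n)^{\beta\lambda_0}\}x_k$. For $b\in\{a,1/2\}$, the positive operator $\mathcal K$ maps $(k^{-b})$ to a sequence bounded by $C_1n^{-b}$, where $C_1$ does not depend on $N$.

Let $\mathcal E_N=\mathcal E_0\cap\{\sup_{k\ge N}\epsilon_k\le1/(2C_1)\}$ and $x_n=\|e_n1_{\mathcal E_N}\|_2$. By \eqref{eq:equi} and \eqref{eq:rem}, $x_n\le Cn^{-1/2}+(\mathcal Kx)_n/(2C_1)$ for $n\ge N$. Iterating $j$ times from $x_n\le Cn^{-a}$ gives $x_n\le2Cn^{-1/2}+2^{-j}Cn^{-a}$, and hence $x_n\le2Cn^{-1/2}$. By bounded convergence,
\[
\E|R_k|1_{\mathcal E_N}\le\|\epsilon_k1_{\mathcal E_N}\|_2\,x_k=o(k^{-1/2}).
\]
So the right side of \eqref{eq:rem} is $o(n^{-1/2})$ in $L^1$ on $\mathcal E_N$. With \eqref{eq:noise}, this proves the limit for $\sqrt ne_n$ on $\mathcal E_N$. Let $N\to\infty$ and then $\lambda_0\downarrow1/(2\beta)$ to obtain it on $\mathcal E$.

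\step{Step (iv): The gap.} The expansion $\Delta_n=\frac12e_n^\top Ae_n+o(|e_n|^2)$ gives the second limit. If $\beta>1/(2\mu)$, then $\PP(\mathcal E)=1$ by Lemma \ref{lem:geo}(b). All moments of $n\Delta_n$ are then bounded by Lemma \ref{lem:mom}, so they converge.
\end{proof}

\subsection{Finite-sample distribution}\label{sec:pf}
A family of smooth maps $f$ on $\Theta\times\R^d$ is \emph{tame} if, for each $j\ge0$, we have $\|D^jf(\theta,y)\|\le C_j(1+|y|)^{C_j}$ uniformly over the family. The $C_j$ may depend only on the quantities allowed in Theorem \ref{thm:finite}(a). For maps of $\theta$ alone, this means that the map and all its derivatives are bounded. The words \emph{even} and \emph{odd} refer to the variable $y$.

Let $\nu<\nu_1<\nu_2<\nu_3<\mu$ be equally spaced. Choose $h\in C_c^\infty((\nu_2,\infty))$ with $h(\lambda)=\lambda^{-1/2}$ on $[\nu_3,L]$. Choose $\psi\in C_c^\infty((\nu_2,\infty))$ with values in $[0,1]$ and $\psi=1$ on the support of $h$. Define the following maps of $\theta$:
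\[
H=h(A),\qquad \sigma=AH,\qquad z=Hg,\qquad\Lambda=\sigma\Gamma\sigma,\qquad\widetilde A=\nu_2I+(A-\nu_2I)\psi(A).
\]
They are tame by Lemma \ref{lem:tame}, and $\Lambda$ is tame in trace norm. The spectrum of $\widetilde A$ lies in $[\nu_2,L]$, and $\widetilde AH=AH$. The vector $z$ serves as a coordinate normal to $\Theta^*$. We put $y_k=z(\theta_k)/\sqrt{\eta_k}$ and
\[
\Phi_{k,n}=\prod_{j=k+1}^n(I-\eta_j\widetilde A),\qquad S_{k,n}=\frac1{\eta_n}\sum_{j=k+1}^n\eta_j^2\,\Phi_{j,n}\Lambda\Phi_{j,n}.
\]

\begin{proof}[Proof of Theorem \ref{thm:finite}(a)]
We replace the steps of $y_k$ by Gaussian steps, one at a time, and we do so twice. The first pass gives an error $\sqrt{\delta_n}$ for every tame function. For an even function, the leading error of each step is odd, and the first pass shows that its expectation is small.

\step{Step (i): The learning rates.} For each $a>0$, comparison with an integral gives
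\begin{equation}\label{eq:sum}
\sum_{k\le n}\eta_ke^{-a(\tau_n-\tau_k)}\le e^{aM}/a .
\end{equation}
Let $c_{k,n}=(\eta_k/\eta_n)^{1/2}e^{-\nu_1(\tau_n-\tau_k)}$, which is at most $\sqrt M$. From the definitions,
\begin{equation}\label{eq:delta}
\eta_k\le\delta_k,\qquad\eta_{k-1}\le C\eta_k,\qquad\delta_{k-1}\le C\delta_k,\qquad c_{k,n}^2\delta_k\le\delta_ne^{-2(\nu_1-\nu)(\tau_n-\tau_k)} .
\end{equation}
Let $n_0$ be the first $k\ge1$ with $e^{-2\nu\tau_k}\le\eta_k$. For $k\ge n_0$, Assumption \ref{a:lr} gives $e^{-2\nu\tau_k}\le M\eta_k$. Lemmas \ref{lem:geo}(a) and \ref{lem:mom} then give
\begin{equation}\label{eq:mom}
\|\Delta_k/\eta_k\|_s+\|y_k\|_s\le C_s\qquad(k\ge n_0,\ s\ge1).
\end{equation}
Minimality of $n_0$ implies $\eta_{n_0}\le Ce^{-2\nu\tau_{n_0}}$. Therefore $c_{n_0,n}^2\le C\delta_n$ for $n\ge n_0$.

\step{Step (ii): Interpolation.} For $j\ge M$ we have $\|I-\eta_j\widetilde A\|\le e^{-\nu_2\eta_j}$. Every derivative of the $j$th factor is $O(\eta_j)$. Leibniz's rule yields
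\[
\|D^i\Phi_{k,n}\|\le C_i(1+\tau_n-\tau_k)^ie^{-\nu_2(\tau_n-\tau_k)}\le C_i'e^{-\nu_1(\tau_n-\tau_k)}.
\]
So, with $R_k=(\eta_k/\eta_n)^{1/2}\Phi_{k,n}$, the family $R_k/c_{k,n}$ is tame. By Assumption \ref{a:lr} and \eqref{eq:sum}, the family $S_{k,n}$ is tame in trace norm.

For a tame scalar function $f$ and $n_0\le k\le n$, define
\[
\bar f_n(\theta)=\E f(\theta,N_{S_{0,n}}),\quad F_k(\theta,y)=\E f(\theta,y+N_{S_{k,n}}),\quad u_k(\theta,y)=F_k(\theta,R_ky)-\bar f_n(\theta),
\]
with all matrices evaluated at $\theta$. Then $u_n=f-\bar f_n$. Let $a_k=(\eta_{k-1}/\eta_k)^{1/2}$. Since $R_{k-1}=a_kR_k(I-\eta_k\widetilde A)$ and $S_{k-1,n}=S_{k,n}+\eta_kR_k\Lambda R_k$,
\begin{equation}\label{eq:back}
u_{k-1}(\theta,y)=\E u_k\big(\theta,(I-\eta_k\widetilde A)a_ky+\sqrt{\eta_k}N_\Lambda\big).
\end{equation}
Also $S_{0,n}=S_{k,n}+R_kS_{0,k}R_k$. Hence $u_k(\theta,y)=\widetilde F_k(\theta,y)-\E\widetilde F_k(\theta,N_{S_{0,k}})$, where
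\[
\widetilde F_k(\theta,y)=F_k(\theta,R_ky)-F_k(\theta,0)=\int_0^1D_yF_k(\theta,sR_ky)[R_ky]\,ds .
\]
By Lemma \ref{lem:tame}(c), the family $u_k/c_{k,n}$ is tame. If $f$ is even, then so are $F_k$ and $u_k$, and
\[
\widetilde F_k(\theta,y)=\int_0^1(1-s)D_y^2F_k(\theta,sR_ky)[R_ky,R_ky]\,ds .
\]
In that case the family $u_k/c_{k,n}^2$ is tame.

\step{Step (iii): Two passes.} Take $\iota=1$ in general and $\iota=2$ for even $f$. We telescope $\E u_k(\theta_k,y_k)$ using Lemma \ref{lem:step}, \eqref{eq:mom} and \eqref{eq:back}. With the operator $\mathcal B$ of that lemma,
\begin{equation}\label{eq:tele}
\E u_n(\theta_n,y_n)=O(c_{n_0,n}^\iota)+\sum_{k=n_0+1}^n\Big\{\eta_k^{3/2}\,\E\,\mathcal Bu_k(\theta_{k-1},a_ky_{k-1})+O(\eta_k^2c_{k,n}^\iota)\Big\}.
\end{equation}
For $\iota=1$, the $k$th summand is $O(\eta_kc_{k,n}\sqrt{\delta_k})$. By \eqref{eq:sum} and \eqref{eq:delta}, the total is $O(\sqrt{\delta_n})$. An odd $f$ has $\bar f_n=0$, so
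\begin{equation}\label{eq:odd}
|\E f(\theta_n,y_n)|\le C\sqrt{\delta_n}\qquad\text{for tame odd $f$ and all }n\ge n_0 .
\end{equation}
Now let $f$ be even. By Lemma \ref{lem:step}, the functions $(\theta,y)\mapsto c_{k,n}^{-2}\,\mathcal Bu_k(\theta,a_ky)$ form a tame family of odd functions. Apply \eqref{eq:odd} to them at time $k-1$. The $k$th summand of \eqref{eq:tele} becomes $O(\eta_kc_{k,n}^2\delta_k)$, and therefore
\begin{equation}\label{eq:even}
|\E f(\theta_n,y_n)-\E\bar f_n(\theta_n)|\le C\delta_n\qquad\text{for tame even }f .
\end{equation}

\step{Step (iv): The gap.} By Lemma \ref{lem:coord}, \eqref{eq:mom} and Taylor's theorem,
\[
\E\varphi(\Delta_n/\eta_n)=\E\varphi(|y_n|^2/2)+\sqrt{\eta_n}\,\E\big\{\varphi'(|y_n|^2/2)\,T(\theta_n)[y_n,y_n,y_n]\big\}+O(\eta_n).
\]
Apply \eqref{eq:even} to the first term and \eqref{eq:odd} to the second. This gives
\begin{equation}\label{eq:soft}
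\E\varphi(\Delta_n/\eta_n)=\E\varphi\big(\cQ(S_{0,n}(\theta_n)/2)\big)+O(\delta_n).
\end{equation}
Let $\theta\in\Theta_0$ satisfy $\Delta(\theta)\le c_0$ for a small constant $c_0$. By Lemma \ref{lem:geo} and Weyl's inequality, $A(\theta)$ has no eigenvalue in $[\min\{\nu_2,\mu/2\},\max\{\nu_3,\mu/2\}]$. Thus $\sigma=A_+^{1/2}$ and $W_n(\theta)=S_{0,n}(\theta)/2$. For all $\theta$ we have $\tr S_{0,n}\le C$ and, by \eqref{eq:sum}, $\tr W_n\le C/\eta_n$. Since $\PP(\Delta_n>c_0)\le C_s\eta_n^s$ for every $s$, we may replace $S_{0,n}/2$ by $W_n$ in \eqref{eq:soft}.

Finally, we count derivatives. Lemma \ref{lem:tame}(c) bounds $j$ derivatives of its output by means of $2j$ derivatives of its input. Each other operation above loses at most four derivatives. These operations are nested a fixed number of times, so only a universal number $m$ of derivatives of $\varphi$ is used.
\end{proof}

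\begin{proof}[Proof of Theorem \ref{thm:finite}(b)]
Put $p=\max\{20,\lceil7m/\varepsilon\rceil\}$, $\alpha=1/p$ and $r(\varepsilon)=2p(p^2+1)$. We may assume that $\eta=\eta_n$ is smaller than a constant, since otherwise the bound is trivial. Then $\tau_n\ge1$.

Let $\theta\in\Theta_0$ and $\Delta(\theta)\le c_0$. After decreasing $c_0$, the matrix $\Lambda(\theta)$ has $r$ eigenvalues of size at least $\gamma/2$. For a small $c_1$, every $k$ with $\tau_n-\tau_k\le c_1$ satisfies $\Phi_{k,n}\Lambda\Phi_{k,n}\succeq\Lambda-\gamma I/4$. The sum of $\eta_k^2/\eta_n\ge\eta_k$ over these $k$ is at least $c_1$. Hence
\begin{equation}\label{eq:weights}
W_n(\theta)\text{ has $r$ eigenvalues of size at least }c_1\gamma/8 .
\end{equation}
Let $\cQ'$ equal $\cQ(W_n(\theta_n))$ if $\Delta_n\le c_0$, and an independent $\chi_r^2$ variable otherwise. This changes the distribution function by $O(\eta)$, and part (a) holds for $\cQ'$ by the argument of Step (iv). By \eqref{eq:weights}, $|\E e^{\ii t\cQ'}|\le(1+ct^2)^{-r/4}$. In particular, $\cQ'$ has a density bounded by $C$.

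By the smoothing inequality of \citet{esseen}, for every $t_0>0$ the Kolmogorov distance between $\Delta_n/\eta$ and $\cQ'$ is at most
\[
\frac1\pi\int_{-t_0}^{t_0}\big|\E e^{\ii t\Delta_n/\eta}-\E e^{\ii t\cQ'}\big|\frac{dt}{|t|}+\frac C{t_0}.
\]
Take $t_0=\eta^{-1+3\alpha}$. Part (a), applied to the real and imaginary parts of $(e^{\ii tx}-1)/t$, bounds the integrand by $C(1+|t|)^{m-1}\delta_n$. So the range $|t|\le\eta^{-7\alpha}$ contributes $O(\delta_n\eta^{-7\alpha m})$. By Lemma \ref{lem:cf}, the remaining range contributes $O(\eta\log(1/\eta)+\eta^{7\alpha r/2})$. All terms are $O(\delta_n\eta^{-\varepsilon})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
Choose $\nu$ with $2\beta\nu=1+a$. Then Assumption \ref{a:lr} holds and $\delta_k\le Ck^{-a}$. We may assume that $n$ exceeds a constant. With $f(\theta,y)=\varphi(\beta|y|^2/2)$, equation \eqref{eq:soft} reads $\E\varphi(n\Delta_n)=\E\bar f_n(\theta_n)+O(n^{-a})$.

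We first replace $\theta_n$ by $\theta_\infty$. The family $\bar f_n$ is tame. For $k\ge n$, Taylor's theorem and Lemma \ref{lem:coord} give
\[
\E\bar f_n(\theta_{k+1})-\E\bar f_n(\theta_k)=\eta_{k+1}\sqrt{\eta_k}\;\E D\bar f_n(\theta_k)[\sigma(\theta_k)y_k]+O(k^{-2}).
\]
By \eqref{eq:odd}, this is $O(k^{-(3+a)/2})$. Summing over $k$ gives $\E\bar f_n(\theta_\infty)-\E\bar f_n(\theta_n)=O(n^{-a})$. Note that $\E\bar f_n(\theta_\infty)=\E\varphi(\cQ(\beta W_n(\theta_\infty)))$.

Next we replace $\beta W_n$ by $W$. For $\lambda\in[\mu,L]$, $k\ge2+2\beta L$ and $t\in[(k-1)/n,k/n]$,
\[
\frac nk\prod_{j=k+1}^n\Big(1-\frac{\beta\lambda}j\Big)=t^{\beta\lambda-1}\big(1+O(1/k)\big)=O\big((k/n)^{\beta\mu-1}\big).
\]
The remaining values of $k$ contribute $O(n^{1-2\beta\mu})$ to both the sum $\beta W_n$ and the integral $W$. So on $\Theta^*$ the trace norm of $\beta W_n-W$ is at most $Cn^{1-2\beta\mu}\sum_{k\le n}k^{2\beta\mu-3}\le Cn^{-a}$. Formula \eqref{eq:heat}, applied along the segment between these two matrices, completes the proof of the first bound.

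For the second bound, we may assume $\varepsilon<a^*$. Take $a=a^*-\varepsilon/2$. Letting $n\to\infty$ in \eqref{eq:weights} shows that $W(\theta_\infty)$ has $r$ eigenvalues bounded below by a positive constant. The smoothing argument for Theorem \ref{thm:finite}(b) now applies with $\varepsilon/2$ and $\cQ'=\cQ(W(\theta_\infty))/\beta$, using the first bound in place of part (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
As in the Hoeffding decomposition of \citet{zhou}, with $V(X)=\E^{\pi_\theta}(Z|X)$,
\[
\widehat g_{\rm GRPO}-\widehat g_{\rm oracle}=-\frac1{BG(G-1)}\sum_i\sum_{j\ne j'}\nabla\log\pi_\theta(Y^{ij}|X^i)\big(Z^{ij'}-V(X^i)\big).
\]
Each summand has mean zero given the prompts and any single output-reward pair. It is therefore uncorrelated with $\widehat g_{\rm oracle}$ and with every summand having a different index $(i,\{j,j'\})$. So $\Gamma^{\rm GRPO}-\Gamma^{\rm oracle}$ is positive semidefinite with trace at most $C/(BG^2)$. The same follows for $W^{\rm GRPO}-W^{\rm oracle}$. The differences of the ordered eigenvalues are then nonnegative and sum to this trace.

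For the second claim, let both algorithms use the same prompts. Given the iterate $\theta$ and the prompts, each estimator is within $CG^{-1/2}$ in $L^2$ of $B^{-1}\sum_i\nabla_\theta\E^{\pi_\theta}(Z|X^i)$, which is continuous in $\theta$. By induction on $n$, the two versions of $\theta_n$ have the same limit in probability as $G\to\infty$. This proves the claim for $n\le N$, for any fixed $N$. By Corollary \ref{cor:rate}, for $n>N$ each expectation is within $CN^{-a}$ of its value at $N$, uniformly in $G$. Let $N\to\infty$.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Proposition \ref{prop:lower}]
Given the prompt $(j,e)$, put $u=s_j-e$. With probability $2(1/4-u^4)$ the two outputs differ, and $\theta^j$ moves radially by $-\eta_ku/(1/4-u^4)$. Otherwise nothing moves. Since $1/4-u^4>1/5$, one step multiplies $\max\{|s_j|,\epsilon_0\}$ by at most $1+10\eta_k$, and does not increase it if $\eta_k\le1/5$. So for small $s_*$ we always have $|s_j|\le1/10$, which gives Assumption \ref{a:conf}. Assumptions \ref{a:bdd}, \ref{a:pl}, \ref{a:smooth} and \ref{a:lr} are immediate.

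Let $v(u)=8u^2/(1-4u^4)$, so that $v''\ge16$. The $j$th radial component of $\widehat g$ has mean $-\mu s_j$ and variance $\varsigma(s_j)$, where
\[
\varsigma(s)=\frac{v(s-\epsilon_0)+v(s+\epsilon_0)}{2r}-\frac{4s^2}{r^2}\ge\varsigma(0)+\frac{4s^2}r .
\]
On $\Theta^*$ we have $A=\mu P$ and $\Gamma=\varsigma(0)P$, with $P$ of rank $r$. So Assumption \ref{a:rank} holds. With $b=\beta\mu$, the limit law has mean $m_\infty=\beta^2\varsigma(0)/(2b-1)$, and
\[
\E\Delta_n\ge(1-b/n)^2\,\E\Delta_{n-1}+\beta^2n^{-2}\big(\varsigma(0)+4\E\Delta_{n-1}/r\big).
\]
Put $x_n=n\E\Delta_n-m_\infty$. Then $x_1\ge4\beta^2s_*^2/r-m_\infty>0$ for small $\epsilon_0$. For $n\ge2$, let
\[
d_n=\frac{(n-b)^2}{n(n-1)}=1-\frac{2b-1}n+\frac{(b-1)^2}{n(n-1)}.
\]
The recursion gives $x_n\ge d_nx_{n-1}+4\beta^2\E\Delta_{n-1}/(rn)$. By induction, $x_n>0$ for all $n$. Hence $\E\Delta_{n-1}\ge m_\infty/n$, and
\[
x_n\ge\Big(1-\frac{2b-1}n\Big)x_{n-1}+\frac c{n^2}.
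\]
Dropping the last term gives $x_n\ge cn^{1-2b}$. Keeping it over the last $n/2$ steps gives $x_n\ge c/n$. This proves the first claim.

All moments of $n\Delta_n$ are bounded. So if $K_n$ is the Kolmogorov distance, then $x_n\le RK_n+C_sR^{-s}$ for all $R,s\ge1$. Take $R=n^{\varepsilon/2}$ and $s$ large.
\end{proof}

\subsection{Auxiliary lemmas and their proofs}\label{sec:aux}
Lemmas \ref{lem:geo} and \ref{lem:mom} use only Assumptions \ref{a:bdd}--\ref{a:conf}. The others use Assumptions \ref{a:bdd}--\ref{a:lr} and the notation of Section \ref{sec:pf}. The facts in the first lemma are known \citep{karimi,rebjock}. We include the proof to track the constants.

\begin{lemma}[Geometry]\label{lem:geo}
(a) On $\Theta_0$, $|g|^2\le C\Delta$. (b) On $\Theta^*$, the spectrum of $A$ lies in $\{0\}\cup[\mu,L]$. (c) If $\theta\in\Theta_0$ and $\Delta(\theta)<\mu\rho^2/8$, then $\theta$ has a nearest point $\theta_*$ in $\Theta^*$. Moreover, $|\theta-\theta_*|^2\le2\Delta(\theta)/\mu$, and $\theta-\theta_*$ lies in the range of $A(\theta_*)$.
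\end{lemma}
\begin{proof}
(a) With $L'=\max\{L,2\sup|g|/\rho\}$, we have $\Delta(\theta)\ge J(\theta+g/L')-J(\theta)\ge|g|^2/(2L')$.

(b) At distance $t$ along an eigenvector with eigenvalue $\lambda$, we have $\Delta=\lambda t^2/2+o(t^2)$ and $|g|^2=\lambda^2t^2+o(t^2)$. Hence $\lambda\ge0$ and $\lambda^2\ge\mu\lambda$.

(c) Along the flow $\dot\theta=g(\theta)$, the gap decays exponentially, and $\frac d{dt}\sqrt\Delta\le-\sqrt{\mu/2}\,|\dot\theta|$ while $\Delta>0$. So the path has length at most $\sqrt{2\Delta(\theta)/\mu}$. Whenever the closed ball of this radius around $\theta$ lies in $\Theta$, the path converges to a maximizer in that ball. This gives $\theta_*$ and the distance bound. If $A(\theta_*)u=0$, then $\Delta(\theta_*+tu)=o(t^2)$, so the same argument gives maximizers $\theta_*+tu+o(t)$. None of them is closer to $\theta$ than $\theta_*$. Using both signs of $t$, we get $\langle\theta-\theta_*,u\rangle=0$.
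\end{proof}

\begin{lemma}[Moments]\label{lem:mom}
Let $0<\nu<\mu$, $\bar\eta_0=1$ and $\bar\eta_k=\max\{\eta_k,e^{-2\nu\eta_k}\bar\eta_{k-1}\}$. Then $\|\Delta_k\|_s\le C_s\bar\eta_k$ for every $s\ge1$. Under Assumption \ref{a:lr}, $\bar\eta_k\le\max\{M\eta_k,e^{-2\nu\tau_k}\}$. If $\eta_k=\beta/k$, then $\bar\eta_k=O(k^{-\min\{1,2\beta\nu\}})$.
\end{lemma}
\begin{proof}
Let $s$ be an integer and $V_k=\Delta_k/\bar\eta_k$. If $k=0$, or if $\eta_k$ exceeds a small constant depending on $s$, then $V_k\le C_s$. Otherwise the segment from $\theta_{k-1}$ to $\theta_k$ lies in $\Theta$, and
\[
\Delta_k\le(1-2\mu\eta_k)\Delta_{k-1}-\eta_k\langle g(\theta_{k-1}),\xi_k\rangle+C\eta_k^2 .
\]
With $a=\mu-\nu$, this gives $0\le V_k\le(1-a\eta_k)V_{k-1}+\zeta_k+C\eta_k$. Here $\zeta_k$ is a martingale difference, and $|\zeta_k|\le C\sqrt{\eta_kV_{k-1}}$ by Lemma \ref{lem:geo}(a). Expand the $s$th power. The term containing $V_{k-1}^{s-1}\zeta_k$ has mean zero. All other terms except the leading one are at most $C_s\eta_k(1+V_{k-1}^{s-1})$. By Young's inequality, $\E V_k^s\le(1-a\eta_k/2)\E V_{k-1}^s+C_s\eta_k$, so $\E V_k^s$ is bounded. The bounds on $\bar\eta_k$ follow by unrolling its definition.
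\end{proof}

\begin{lemma}[Dimension-free calculus]\label{lem:tame}
(a) Let $T(\theta,y)$ be a tame multilinear form of order at most three, and let $\xi=\widehat g(\theta,\omega)-g(\theta)$ with $\omega$ drawn under $\pi_\theta$. Then $\E T(\theta,y)[\xi,\dots,\xi]$ is tame, uniformly in $B$ and $G$. The function $J$ is tame, and $\Gamma$ is tame in trace norm.

(b) If $\phi\in C_c^\infty(\R)$, then $\phi(A)$ is tame.

(c) If $f$ is tame and $S(\theta)\succeq0$ is tame in trace norm, then $\E f(\theta,y+N_{S(\theta)})$ is tame.
\end{lemma}
\begin{proof}
(a) By Assumption \ref{a:smooth}, $\|D^j\pi_\theta\|\le C_j\pi_\theta$, and $\pi_{\theta'}/\pi_\theta$ is bounded for $\theta'$ near $\theta$. So we may differentiate under expectations, and $J$ is tame. The estimator $\widehat g$ is an average of terms that have bounded derivatives and involve at most two outputs each. Hence $\E T[\xi,\dots,\xi]$ is an average of integrals against products of at most six policy probabilities. Leibniz's rule gives the bound. The claim for $\Gamma$ follows by taking constant bilinear forms $T$, because the trace norm is dual to the operator norm.

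(b) By Fourier inversion, $\phi(A)=\int\widehat\phi(t)e^{\ii tA}dt$ with $\widehat\phi$ rapidly decreasing. By Duhamel's formula, the $j$th derivative of $A\mapsto e^{\ii tA}$ on symmetric matrices has norm at most $|t|^j$.

(c) We have $\E|N_S|^s\le C_s(\tr S)^{s/2}$. For a directional derivative $\partial$ in $\theta$, Gaussian integration by parts gives
\begin{equation}\label{eq:heat}
\partial\,\E f(\theta,y+N_S)=\E\big\{\partial f+\tfrac12\tr(\partial S\,D_y^2f)\big\}(\theta,y+N_S).
\end{equation}
For singular $S$, apply this to $S+\epsilon I$ and let $\epsilon\to0$. The function in braces is again tame, by the duality of the two norms, so the formula can be iterated. Derivatives in $y$ pass directly under the expectation.
\end{proof}

\begin{lemma}[The normal coordinate]\label{lem:coord}
There is a tame trilinear form $T(\theta)$ such that, on $\Theta_0$,
\[
g=\sigma z+O(\Delta),\qquad\Delta=\tfrac12|z|^2+T[z,z,z]+O(\Delta^2).
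\]
\end{lemma}
\begin{proof}
Put $\Delta^\circ=\Delta-|z|^2/2$ and $T=-\frac16D^3\Delta^\circ[H\cdot,H\cdot,H\cdot]$. All terms are bounded, so we may assume that $\Delta(\theta)$ is small. Take $\theta_*$ from Lemma \ref{lem:geo}(c), and let $v=\theta-\theta_*$ and $A_*=A(\theta_*)$. For $t\in[0,1]$, at the point $\theta_*+tv$,
\[
g=-tA_*v+O(|tv|^2),\qquad z=-tA_*^{1/2}v+O(|tv|^2),\qquad\Delta=\tfrac12t^2v^\top A_*v+O(|tv|^3).
\]
Since $\sigma(\theta)=A_*^{1/2}+O(|v|)$ and $|v|^2=O(\Delta)$, the first claim follows. Since $v$ lies in the range of $A_*$, we also have $v=-H(\theta)z(\theta)+O(|v|^2)$. Finally, $\Delta^\circ(\theta_*+tv)=O(t^3)$. Taylor's theorem therefore gives
\[
\Delta^\circ(\theta)=\tfrac16D^3\Delta^\circ(\theta_*)[v,v,v]+O(|v|^4)=T(\theta)[z,z,z]+O(|v|^4).\qedhere
\]
\end{proof}

\begin{lemma}[One step]\label{lem:step}
There is a linear operator $\mathcal B$ that maps tame families to tame families, maps even functions to odd functions, and has the following property. Let $u$ be tame, and write $\theta=\theta_{k-1}$, $\eta=\eta_k$ and $y=z(\theta)/\sqrt\eta$. Conditionally on $\theta$,
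\[
\E u(\theta_k,y_k)=\E u\big(\theta,(I-\eta\widetilde A)y+\sqrt\eta N_\Lambda\big)+\eta^{3/2}\,\mathcal Bu(\theta,y)+O\big(\eta^2(1+\Delta(\theta)/\eta)^C\big).
\]
\end{lemma}
\begin{proof}
Define three vectors in $\R^d\times\R^d$:
\[
v_1=(0,-\sigma\xi),\quad v_2=\big(\xi,\ -\widetilde Ay+DH[\xi]\sigma y\big),\quad v_3=\big(\sigma y,\ DH[\sigma y]\sigma y+\tfrac12D^2z[\xi,\xi]\big).
\]
Let $\mathcal Bu=\E\{Du[v_3]+D^2u[v_1,v_2]+\frac16D^3u[v_1,v_1,v_1]\}$. Since $\E\xi=0$,
\begin{align*}
\mathcal Bu={}&D_\theta u[\sigma y]+D_yu\big[DH[\sigma y]\sigma y+\tfrac12\E D^2z[\xi,\xi]\big]-\E D_\theta D_yu[\xi,\sigma\xi]\\
&-\E D_y^2u\big[\sigma\xi,DH[\xi]\sigma y\big]-\tfrac16\E D_y^3u[\sigma\xi,\sigma\xi,\sigma\xi].
\end{align*}
Each term is tame by Lemma \ref{lem:tame}(a), and each is odd when $u$ is even.

If $\eta$ is bounded below, the error term absorbs all the others. So assume that $\eta\sup|\widehat g|<\rho$. Write $s=\sqrt\eta$, and let $O(\cdot)$ hide powers of $1+\Delta(\theta)/\eta$. We have $Dz[w]=-\sigma w+DH[w]g$ and $\sigma g=\widetilde Az=s\widetilde Ay$. By Lemma \ref{lem:coord}, $g=s\sigma y+O(s^2)$. Substitute these in
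\[
\theta_k-\theta=s^2(g+\xi),\qquad y_k-y=sDz[g+\xi]+\tfrac12s^3D^2z[g+\xi,g+\xi]+O(s^5).
\]
The result is
\[
(\theta_k-\theta,\ y_k-y)=sv_1+s^2v_2+s^3v_3+v'+O(s^4),
\]
where $v'=(0,\,sDH[\xi](g-\sigma z))$ is $O(s^3)$ and has mean zero. A third-order Taylor expansion of $u$ now gives
\[
\E u(\theta_k,y_k)=u+s^2\big\{-D_yu[\widetilde Ay]+\tfrac12\tr(\Lambda D_y^2u)\big\}+s^3\mathcal Bu+O(s^4).
\]
The Gaussian step has the same expansion without the $s^3$ term.
\end{proof}

\begin{lemma}[High frequencies]\label{lem:cf}
Let $p\ge20$ be an integer and $\alpha=1/p$. Let Assumption \ref{a:rank} hold with $r=2p(p^2+1)$, and suppose that $\eta=\eta_n\ge e^{-2\nu\tau_n}$. Then
\[
\big|\E e^{\ii t\Delta_n/\eta}\big|\le C_{p,\gamma,B,G}\,\eta\qquad\text{for }\ \eta^{-7\alpha}\le|t|\le\eta^{-1+3\alpha}.
\]
\end{lemma}
\begin{proof}
Constants may now depend on $p,\gamma,B,G$, and we may assume that $\eta$ is small. We use only the randomness in the last $\ell=\lceil\eta^{-1-\alpha}/|t|\rceil$ batches. With $\kappa=\eta\ell$,
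\begin{equation}\label{eq:scales}
\ell\ge\eta^{-4\alpha},\qquad\kappa\le2\eta^{6\alpha},\qquad\eta^{-\alpha}\le|t|\kappa\le2\eta^{-\alpha}.
\end{equation}

\step{Step (i): A change of measure.} Backward induction with Assumption \ref{a:lr} gives $\eta\le\eta_k\le2M\eta$ for $\max\{1,n-\ell\}\le k\le n$. Since $\tau_n$ is large and $\kappa$ is small, this forces $n>\ell$. Lemma \ref{lem:mom} gives $\|\Delta_{n-\ell}\|_s\le C_s\eta$, so $\PP(\Delta_{n-\ell}>\eta^{1-2\alpha})\le C\eta$. It therefore suffices to prove the bound conditionally on $\theta_{n-\ell}=\theta$, where $\Delta(\theta)\le\eta^{1-2\alpha}$. With $\theta_*$ as in Lemma \ref{lem:geo} and $A_*=A(\theta_*)$, we have
\begin{equation}\label{eq:close}
|g(\theta)|+|\theta-\theta_*|\le C\eta^{1/2-\alpha}.
\end{equation}

Relabel the last $\ell$ batches and learning rates by $1,\dots,\ell$. The displacements from $\theta$ satisfy
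\begin{equation}\label{eq:disp}
x_0=0,\qquad x_j=\sum_{i\le j}\eta_i\,\widehat g(\theta+x_{i-1},\omega_i).
\end{equation}
Surely $x^*=\max_j|x_j|\le C\kappa<\rho$. Let $\PP$ be the true conditional law of the batches. Let $\QQ$ be the law under which they are drawn independently from $\pi_\theta$. If $l(\theta,\omega)=\sum_{i,j}\log\pi_\theta(Y^{ij}|X^i)$, then
\[
\mathcal L=\log\frac{d\PP}{d\QQ}=\sum_{j\le\ell}\big\{l(\theta+x_{j-1},\omega_j)-l(\theta,\omega_j)\big\}.
\]
Put $\bar x=\sum_{i\le\ell}\eta_i\widehat g(\theta,\omega_i)$ and
\[
\Upsilon=\frac t\eta\Big\{\Delta(\theta)-\langle g(\theta),\bar x\rangle+\tfrac12\bar x^\top A_*\bar x\Big\},\qquad U=\mathcal L+\ii\Big\{\frac t\eta\Delta(\theta+x_\ell)-\Upsilon\Big\}.
\]
The quantity to be bounded is $\E_\QQ[e^{\ii\Upsilon}e^U]$.

\step{Step (ii): $U$ is small.} We claim that, under both $\PP$ and $\QQ$,
\begin{equation}\label{eq:U}
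\|U\|_s\le C_s\eta^\alpha\qquad\text{for all }s\ge1.
\end{equation}
Under either law, the conditional mean of $\widehat g(\theta+x_{i-1},\omega_i)$ given the past is $g(\theta)+O(|x_{i-1}|)$. Burkholder's inequality, whose constants in Euclidean space do not depend on $d$, gives
\[
\|x^*\|_s\le C_s\eta\sqrt\ell+C\kappa\big(|g(\theta)|+\|x^*\|_s\big).
\]
By \eqref{eq:scales} and \eqref{eq:close}, it follows that $\|x^*\|_s\le C_s\sqrt{\eta\kappa}$.

Expand the $j$th term of $\mathcal L$ to first order, around $\theta$ under $\QQ$ and around $\theta+x_{j-1}$ under $\PP$. The linear terms are martingale differences of size $O(|x_{j-1}|)$. Hence
\[
\|\mathcal L\|_s\le C_s\big(\sqrt\ell\sqrt{\eta\kappa}+\ell\eta\kappa\big)\le C_s\kappa .
\]
Next, $x_\ell=\bar x+O(\kappa x^*)$. By Taylor's theorem,
\[
|\operatorname{Im}U|\le C\frac{|t|}\eta\Big\{|g(\theta)|\kappa x^*+\big(\kappa+|\theta-\theta_*|\big)(x^*)^2\Big\}.
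\]
The $L^s$ norm of the right side is at most $C_s|t|\kappa\,(\eta^{-\alpha}\sqrt\kappa+\kappa+\eta^{1/2-\alpha})\le C_s\eta^\alpha$. This proves \eqref{eq:U}.

\step{Step (iii): Reduction to bounded degree.} Say that a random variable has \emph{degree at most $q$} if it is a sum of functions of at most $q$ batches each. Replace every $\eta_i$ in \eqref{eq:disp} by $\lambda\eta_i$, with $\lambda\in[0,1]$, and call the solution $x_j(\lambda)$. Writing $\widehat g_i(\lambda)=\widehat g(\theta+x_{i-1}(\lambda),\omega_i)$, we have for $q\ge1$
\[
x_j^{(q)}(\lambda)=\lambda\sum_{i\le j}\eta_i\,\widehat g_i^{(q)}(\lambda)+q\sum_{i\le j}\eta_i\,\widehat g_i^{(q-1)}(\lambda).
\]
Induction on $q$ and the chain rule give two facts. First, $|x_j^{(q)}|\le C_q\kappa^q$. Indeed, the right side is at most $C\kappa\max_i|x_i^{(q)}|+C_q\kappa^q$, and $C\kappa\le1/2$. Second, $x_j^{(q)}(0)$ has degree at most $q$, because $x_j(0)=0$ and the first sum drops out at $\lambda=0$.

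In the definition of $U$, replace $\Delta(\theta+x_\ell)$ and each $l(\theta+x_{j-1},\omega_j)$ by its Taylor polynomial of order $p$ in $\lambda$ at $0$, evaluated at $\lambda=1$. The result $U^\circ$ has degree at most $p+1$, and
\[
|U-U^\circ|\le C(|t|/\eta+\ell)\kappa^{p+1}\le C\eta .
\]
So $\Pi=\sum_{j<p}(U^\circ)^j/j!$ has degree at most $p^2$, and $\E_\QQ|\Pi|^2\le C$ by \eqref{eq:U}. Moreover, $|e^U-\sum_{j<p}U^j/j!|\le|U|^p(1+e^{\mathcal L})$. Since $\alpha p=1$,
\[
\E_\QQ|e^U-\Pi|\le\E_\QQ|U|^p+\E_\PP|U|^p+C\eta\le C\eta .
\]
The Hoeffding decomposition under $\QQ$ writes $\Pi$ as an orthogonal sum of functions $\Pi_I$ of $\omega_I=(\omega_i)_{i\in I}$, over the sets with $|I|\le p^2$. There are at most $C\eta^{-p^2}$ such sets, and $\E_\QQ|\Pi_I|^2\le C$ for each. Since $\alpha r/2=p^2+1$, it remains to show that
\begin{equation}\label{eq:goal}
\big|\E_\QQ[e^{\ii\Upsilon}\mid\omega_I]\big|^2\le C\eta^{\alpha r}.
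\end{equation}

\step{Step (iv): Symmetrization.} This step follows the method of \citet{gotze}. All expectations are under $\QQ$. The vectors $\beta_i=(\eta_i/\eta)A_*^{1/2}\widehat g(\theta,\omega_i)$ are independent and bounded. Their covariance matrices dominate $A_*^{1/2}\Gamma(\theta)A_*^{1/2}$. By Assumption \ref{a:rank} and \eqref{eq:close}, this matrix dominates $\gamma P_0/2$ for an orthogonal projection $P_0$ of rank $r$.

Split the complement of $I$ into two sets of size at least $\ell/3$, and let $V_1,V_2$ be the corresponding sums of the $\beta_i$. If $\beta_i'$ is an independent copy of $\beta_i$, then
\[
|\E e^{\ii\langle u,\beta_i\rangle}|^2=\E\cos\langle u,\beta_i-\beta_i'\rangle\le1-c|P_0u|^2\qquad\text{for }|u|\le c .
\]
Thus, for some $c_2>0$,
\begin{equation}\label{eq:small}
|\E e^{\ii\langle u,V_j\rangle}|\le e^{-c_2\ell|P_0u|^2}\qquad(|u|\le c_2,\ j=1,2).
\end{equation}
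Put $\zeta=t\eta$. By \eqref{eq:scales}, $|\zeta|\ell\ge\eta^{-\alpha}$ and $|\zeta|\sqrt\ell\le2\eta^\alpha$. Given $\omega_I$, the phase $\Upsilon$ equals $\zeta\langle V_1,V_2\rangle$ plus a function of the first set of batches plus a function of the second. Apply the Cauchy--Schwarz inequality in the first set and expand the square. With $\widetilde V$ the difference of two independent copies of $V_2$, the left side of \eqref{eq:goal} is at most
\[
\E\big|\E[e^{\ii\zeta\langle V_1,\widetilde V\rangle}\mid\widetilde V]\big|\le\E e^{-c_2\ell\zeta^2|P_0\widetilde V|^2}+\QQ(|\zeta\widetilde V|>c_2).
\]
The last probability is $O(\eta^{\alpha r})$, because $\|\zeta\widetilde V\|_r\le C|\zeta|\sqrt\ell$. For the other term, let $u=\sqrt{2c_2\ell}\,\zeta N_{P_0}$ be independent of the batches. By \eqref{eq:small},
\[
\E e^{-c_2\ell\zeta^2|P_0\widetilde V|^2}=\E e^{\ii\langle u,\widetilde V\rangle}\le\E e^{-2c_2\ell|u|^2}+\QQ(|u|>c_2)\le C(|\zeta|\ell)^{-r}+C(|\zeta|\sqrt\ell)^r\le C\eta^{\alpha r}.
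\]
This proves \eqref{eq:goal} and the lemma.
\end{proof}

\end{document}
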